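# Similarity of Information and the Limits of Mass Action

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a collective action game with a Poisson population and finitely many signals. Holding each citizen's information fixed, we ask how the similarity of signals affects the highest cost at which a protest is an equilibrium, allowing mixed and nonmonotone strategies. Suppose the threshold and the common component of the signals are log-concave, and the latter has comparable spread in all directions. Then this cost is, up to a constant factor, the sum of two terms. One falls with similarity. The other rises with it, and comes from equilibria in which citizens turn out at nearly the same rate whatever their signals. When citizens copy one another and the threshold is known, we obtain an asymptotically exact formula. A protest that needs $k$ people can then bear a cost of order $k^{-1/2}$ if information is very diverse or sufficiently similar, but only $\sqrt{\log k}/k$ at an intermediate level. We apply these results to press freedom and to group size.

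## 1. Introduction

This paper asks how costly a mass protest can be before nobody joins it, and how the answer depends on the similarity of citizens' information.

Basak, Deb and Kuvalekar (2024), henceforth BDK, study similarity with two groups and pure strategies. They show that it raises maximal participation when the goal is hard and can lower it when the goal is easy. They leave the general case of mixed strategies open. They also observe that, with more than two groups, no order of similarity ranks incentives completely.

Mass protests bring an older difficulty. If $k$ people are needed and their information is independent, a participant is pivotal with probability at most of order $k^{-1/2}$. A common shock to the share who turn out reduces this to order $1/k$ (Good and Mayer, 1975; Chamberlain and Rothschild, 1981). This suggests that similarity can only harm a large movement. But the effect of a common shock on turnout depends on equilibrium behavior, as an example shows.

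**Example:** Regime change is worth $1$ or $0$ to everyone, with equal probability. It requires $k$ participants from a population with mean $2k$. When change is worthless, nobody sees evidence in its favor. When it is valuable, each citizen sees evidence with probability $h$, where $h$ is uniform on $[\frac12-r,\frac12+r]$. Raising $r$ makes signals more similar and leaves each citizen's information about the state unchanged. Theorem 1 shows that the highest cost at which anyone protests is, up to a constant factor,
$$\frac{1}{\sqrt k+kr}+\frac{1}{\sqrt k}\max\Big\{0,\,1-\frac1{4r}\Big\}.$$

The first term is the familiar one. If those with evidence are the ones who protest, turnout moves with $h$, and similarity makes each of them less likely to matter.

The second term appears once $r>\frac14$. Suppose everyone protests with probability close to $\frac12$. Turnout then hardly depends on $h$, so pivotal probabilities return to order $k^{-1/2}$. But citizens with and without evidence must be equally willing to protest. This happens exactly when the expectation of $h$, given that a citizen is pivotal and change is valuable, is $\frac14$. Those with evidence then value change more but think they are less needed. Such a belief is possible only if $h$ can be as low as $\frac14$. So similarity first destroys mass action and then restores it.

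We call the first kind of protest a *vanguard* and the second a *crowd*. Our main results show that these two account for the highest sustainable cost.

- **Theorem 1** determines that cost up to a constant factor, for any finite signal set. It is uniform in the threshold, the population and the degree of similarity. It assumes log-concavity and a balance condition, which is automatic with two signals.
- **Theorem 2** drops those conditions on the information structure and treats any fixed one with a bounded density. Apart from a boundary case, the highest cost with a known threshold has order either $1/k$ or $k^{-1/2}$, and a geometric condition decides which.
- **Theorem 3** gives the exact constants when citizens copy one another, the threshold is known and large, and similarity is small.

In the copying model, there is a wide range of costs at which protest survives only if society has very few independent sources or very many. With heterogeneous costs, the largest goal that a group of size $N$ can reach falls from order $N^{2/3}$ to $N^{1/2}$ and then returns to $N^{2/3}$ as similarity grows.

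### 1.1 Related Literature

We take the payoffs, and the exercise of varying dependence with fixed marginals, from BDK. Basak, Deb and Kuvalekar (2026) develop their similarity orders further, chiefly for coordination games. Both papers ask when a given equilibrium survives a change in information. We instead bound all equilibria, and find an effect that is not monotone.

Threshold games with independent types are studied by Palfrey and Rosenthal (1984), Nöldeke and Peña (2020) and Battaglini and Palfrey (2024). The last paper identifies the rate $N^{2/3}$. Shadmehr (2021) and Dziuda, Gitmez and Shadmehr (2021) study cutoff equilibria of protest games with free-riding. Mandler (2012) shows, for costless voting, that being pivotal can be informative about the distribution of signals and can thereby override a voter's own signal. A related inference sustains our crowd equilibria. To our knowledge these equilibria, and the formulas for the highest cost, are new.

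Our tools are Poisson games (Myerson, 1998), potentials (Monderer and Shapley, 1996; Myatt and Wallace, 2008), and two statistical notions of depth (Tukey, 1975; Koshevoy and Mosler, 1997). That these depths are comparable for log-concave laws is known in convex geometry (see Huang, Slomka and Werner, 2019).

## 2. A Regime-Change Game with Many Citizens

The state is $\theta\in\{0,1\}$, with $\Pr(\theta=1)=\mu_0\in(0,1)$. The number of citizens is Poisson with mean $N$. Participating costs $c>0$. If at least $\bar n+1$ citizens participate, everyone receives $\theta$. The resilience $\bar n\in\mathbb Z_+$ may be random and is not observed. Resilience and population size are independent of each other, the state and the signals.

Let $T$ be the $(\bar n+1)$-th arrival time of a unit-rate Poisson process. A Poisson turnout with mean $a$ changes the regime with probability $\Pr(T\le a)$. It leaves one more citizen pivotal with probability $\psi(a)$, where $\psi$ is the density of $T$. Write
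$$k=\mathbb E T=\mathbb E\bar n+1,\qquad w^2=\operatorname{Var}T=k+\operatorname{Var}\bar n .$$
A *known threshold* means that $\bar n=k-1$, so $w=\sqrt k$.

**Assumption 1.** $\psi$ is log-concave, and $N\ge(1+\eta)k$ for a fixed $\eta\in(0,1]$.

Log-concavity holds for a known threshold, and whenever $\bar n$ has a log-concave mass function (Esary, Marshall and Proschan, 1973). We maintain Assumption 1, except that Section 5 lets $N$ vary freely.

### 2.1 Information Structure

Signals lie in a finite set $X$ of size $d\ge2$. A citizen's signal has full-support distribution $p$ in state 1, and distribution $p^0\ne p$ in state 0. Its unconditional distribution is $m=\mu_0p+(1-\mu_0)p^0$. The posterior after signal $x$ is $\mu(x)=\mu_0p(x)/m(x)$. These marginals are fixed throughout.

In state 1, nature draws an unobserved distribution $h\in\Delta(X)$ from a law $P$ with mean $p$. Signals are then independent draws from $h$. We call $P$ the *information structure*. Conditional independence is the point mass at $p$. Dependence in state 0 does not affect incentives.

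### 2.2 Strategies and Turnout

As usual in Poisson games, citizens with the same signal behave alike. Section 6 relaxes this. A strategy is a vector $t\in[0,N]^X$, where $t(x)/N$ is the probability of participating after $x$. In state 1, turnout given $h$ is Poisson with mean $\langle t,h\rangle=\sum_xt(x)h(x)$. The probability of success in that state is
$$\Pi(t)=\Pr(T\le\langle t,h\rangle).$$

A *protest equilibrium* is a Bayes Nash equilibrium with $t\neq0$. Let $c^*$ be the supremum of the costs at which one exists. We write $\operatorname{osc}t=\max t-\min t$.

### 2.3 Two Measures of Information Similarity

**Definition 1.** The *spread* and the *overlap* of $P$ are
$$s=\max_{B\subseteq X}\operatorname{sd}\,h(B),\qquad \omega=\sup\big\{\mathbb E g(h):\ 0\le g\le1,\ \mathbb E[g(h)(h-m)]=0\big\}.$$

The spread depends only on the joint law of two signals, and it increases in BDK's order of concentration along the diagonal (CAD).

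The overlap is the zonoid depth of $m$. It is the largest probability, in state 1, of a possibly randomized event on which signals are distributed as they are unconditionally. Every citizen, whatever her signal, assigns the same probability to state 1 and this event occurring together.

Both measures weakly increase under a mean-preserving spread from $h$ to $h'$. For $\omega$, replace $g$ by $\mathbb E[g(h)\mid h']$. We also use the halfspace depth
$$\delta=\inf_{\xi\in\mathbb R^X}\Pr(\langle\xi,h-m\rangle\le0).$$

**Definition 2.** $P$ is *$L$-regular* if it is the point mass at $p$, or if it has a log-concave density on $\Delta(X)$ and
$$\operatorname{sd}\langle\xi,h\rangle\ge (s/L)\operatorname{osc}\xi\quad\text{for all }\xi\in\mathbb R^X.$$

The inequality says that similarity affects all comparisons between signals to a comparable degree. With two signals it holds with $L=1$.

## 3. Similarity and the Highest Sustainable Cost

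### 3.1 Preliminaries

**Proposition 1.** *The gain from participating after signal $x$ is*
$$\Delta_x(t)=\frac{\mu_0\,\mathbb E[h(x)\psi(\langle t,h\rangle)]}{m(x)}-c .$$
*The equilibria are the points satisfying the first-order conditions for maximizing $\Psi=\mu_0\Pi-C$ on $[0,N]^X$, where $C(t)=c\langle t,m\rangle$.*

When $ck\ge\mu_0$, the total cost of a protest of size $k$ exceeds its expected value to one person, as in Olson's (1965) latent groups. So we look for local maxima of $\Psi$. One exists whenever a little extra turnout buys a large increase in the best attainable chance of success.

**Lemma 1.** *Let $b\ge0$, and suppose $\Pi(t)\le\pi$ whenever $C(t)=b$. Suppose also that some strategy $t'$ satisfies*
$$0<C(t')-b<\mu_0(\Pi(t')-\pi).$$
*Then there is a protest equilibrium $t$ with $\Psi(t)\ge\Psi(t')$ and*
$$\Pi(t)\ge\Pi(t')-(C(t')-b)/\mu_0>\pi .$$

This gives bounds that hold for every information structure.

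**Proposition 2.** *There is a constant $K$, depending only on the prior, the marginals and $\eta$, such that $c^*\le K/w$ for every $P$. Moreover, a protest equilibrium with $\Pi\ge1/6$ exists if any of the following holds:*
$$\text{(a) } c<\frac1{Kk},\qquad\text{(b) } c<\frac1{K(w+ks)},\qquad\text{(c) } \delta>0\text{ and } c<\frac{\delta}{Kw\log(e/\delta)} .$$

### 3.2 Vanguards and Crowds

**Theorem 1.** *Let $P$ be $L$-regular, and define*
$$\bar c=\frac1{w+ks}+\frac{\omega}{w}.$$
*There is a constant $K$, depending only on the prior, the marginals, $\eta$ and $L$, such that:*

1. *If $c<\bar c/K$, there is a protest equilibrium with $\Pi\ge1/6$.*
2. *If $c>K\bar c$, nobody participates in any equilibrium.*
3. *Every protest equilibrium satisfies $|\langle t,p\rangle-k|\le K/c$ and $s\cdot\operatorname{osc}t\le K/c$.*

The proof is in the appendix. For the upper bound, note that a strategy that responds strongly to signals makes turnout uncertain on the scale $ks$. A strategy that barely responds must leave every citizen indifferent. The pivotal event must then be one of the events in the definition of $\omega$.

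For the lower bound, the main step concerns the crowd. A strategy with ex ante turnout $k$ fails with probability at least $\delta/e$. Adding turnout of order $w$ allows this probability to be halved, and Lemma 1 applies.

**Discussion of Theorem 1:** Part 3 explains why $c^*$ is the object to study. When $ck$ is large, expected turnout in state 1 is either zero or close to $k$. Similarity matters mainly for whether a protest can occur. When $cks$ is also large, any protest must be a crowd: participation rates are nearly equal across signals, and hence across states. Small differences in those rates can still affect the outcome.

The theorem also recovers a version of BDK's lesson that similarity favors hard goals. With a known threshold and $\omega>0$, the term that rises with similarity dominates exactly when $\sqrt k\ge(1-\omega)/(\omega s)$. Difficulty is now measured by the number of people needed. Their share of the population does not enter $\bar c$.

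For a fixed information structure, we can dispense with regularity. Let $S$ be the convex hull of the support of $P$.

**Theorem 2.** *Let $P$ have a bounded density on $\Delta(X)$. There is a constant $K$, depending only on $P$, the prior, the marginals and $\eta$, such that:*

1. *If $m\notin S$, then $1/(Kk)\le c^*\le K/k$.*
2. *If $m$ is in the relative interior of $S$, then $1/(Kw)\le c^*\le K/w$.*
3. *Every protest equilibrium satisfies $|t(x)-k|\le K/c$ for all $x$.*

A mean-preserving spread can only enlarge $S$. So, within this class, more similarity can move society from the first case to the second, but never back.

### 3.3 An Exact Formula

Suppose citizens obtain signals in turn. The $(n+1)$-th draws afresh from $p$ with probability $\alpha/(\alpha+n)$, and otherwise copies a random predecessor. Then $h$ is Dirichlet with parameter $\alpha p$ (Blackwell and MacQueen, 1973). Two citizens share a source with probability $\varepsilon=1/(1+\alpha)$, and otherwise have independent signals. For pairs, this is BDK's leading example of a CAD increase. For large $\alpha$ the structure is $L$-regular, with $L$ depending only on $p$.

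Let the threshold be known, with $k=\kappa N$ for a fixed $\kappa\in(0,1)$. Assume that $\mu$ is injective. Let $\sigma^*\in[0,1]^X$ minimize $\langle\sigma,m\rangle$ subject to $\langle\sigma,p\rangle\ge\kappa$. This unique minimizer enlists citizens in decreasing order of $\mu$. Assume that it mixes at some signal $x^*$, which excludes only finitely many $\kappa$. Define
$$D=\sum_xp(x)\log\frac{p(x)}{m(x)},\qquad \chi^2=\sum_x\frac{(p(x)-m(x))^2}{p(x)},$$
$$c_V=\frac{\mu(x^*)}{\sqrt{2\pi\,(k+\varepsilon N^2\operatorname{Var}_p\sigma^*)}},\qquad c_C=\frac{\mu_0\,e^{-\alpha D}}{\sqrt{2\pi e\,\alpha\chi^2k}} .$$

**Theorem 3.** *Under these assumptions, let $k\to\infty$ and $\alpha\to\infty$, at any relative rate. Then*
$$\frac{c^*}{\max\{c_V,c_C\}}\to1 .$$
*Moreover, if $\limsup c/\max\{c_V,c_C\}<1$, a protest equilibrium exists in all but finitely many games of the sequence.*

The vanguard's limit $c_V$ is strictly decreasing in similarity, and the crowd's limit $c_C$ is strictly increasing. So $c^*$ is asymptotically U-shaped.

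## 4. Application 1: Press Freedom

Since $1/\varepsilon=1+\alpha$, we can read $\alpha$ as the effective number of independent news sources. Consider a regime that cannot change what each citizen knows but can influence $\alpha$.

**Corollary 1.** *In the setting of Theorem 3, let $c=k^{-\gamma}$ with $\frac12<\gamma<1$.*

1. *If $\alpha/k^{2-2\gamma}\to\infty$, there are protest equilibria with $\Pi\to1$ and $t/N\to\sigma^*$.*
2. *If $\alpha/k^{2-2\gamma}\to0$ and $\liminf\alpha/\log k>(\gamma-\frac12)/D$, eventually nobody participates in any equilibrium.*
3. *If $\limsup\alpha/\log k<(\gamma-\frac12)/D$, there are protest equilibria with $\Pi\to1$. In every protest equilibrium, $t(x)/N\to\kappa$ for all $x$.*

The regime is therefore safe with an intermediate number of sources, and exposed at both ends. The curves $c_V$ and $c_C$ cross at $\alpha\sim\log k/(2D)$, where $c^*$ has order $\sqrt{\log k}/k$. By Proposition 2(a), no information structure can improve on this for the regime by more than a factor of order $\sqrt{\log k}$.

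The two kinds of protest also look different. With many sources, the most convinced citizens turn out. With few, a citizen's conviction barely predicts whether she attends.

## 5. Application 2: Group Size

The indifference that sustains a crowd might seem to require a common cost. Suppose instead that costs are uniform on $[0,1]$, independent across citizens and of everything else. Each citizen participates if her cost is below a cutoff $t(x)/N$. The threshold is known.

**Proposition 3.** *Let $P$ be the point mass at $p$ or have a bounded density. Set $\nu=3/2$ if $P$ is the point mass or $m$ is in the relative interior of $S$. Set $\nu=2$ if $P$ has a density and $m\notin S$.*

*In each of these cases there is a constant $K$, independent of $k$ and $N$, such that for all $k\ge K$:*

1. *If $N\ge Kk^\nu$, there is a protest equilibrium with $\Pi\ge1/6$.*
2. *If $N\le k^\nu/K$, there is no protest equilibrium.*

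Under independence, a group can reach goals of size $N^{2/3}$, the rate in Battaglini and Palfrey (2024). Any small common shock with a bounded density reduces this to $N^{1/2}$. Enough similarity restores $N^{2/3}$.

## 6. Discussion

**Finitely many groups.** As in BDK, let there be $G$ groups, each with a common signal and a Poisson population, here of mean $N/G$. Draw the group signals independently from $h$. Strategies may be mixed and may differ across groups.

**Proposition 4.** *Fix all other primitives, with $\Pr(\bar n=0)=0$.*

1. *If the game of Section 2 has no protest equilibrium, then for all large $G$ nobody participates in any equilibrium of the $G$-group game.*
2. *If the hypotheses of Lemma 1 hold, the $G$-group game has a symmetric protest equilibrium for all large $G$.*

Every existence result above comes from Lemma 1. So the pattern of protest, no protest and protest in Corollary 1 occurs in BDK's own game with sufficiently many groups, along a chain of pairwise CAD increases.

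**Why two groups are different.** Symmetric play by two groups is the game of Section 2, with $h$ the empirical distribution of their two signals. If the signals are at least as similar as independent ones in the CAD order, then $\delta\ge\min_xp(x)^2$. By Proposition 2, $c^*$ then has order $1/w$ at every level of similarity. The collapse cannot occur.

**Pairwise similarity is not enough.** Suppose all signals coincide with probability $\varepsilon$ and are otherwise independent. Pairs are distributed exactly as under copying, but $\delta\ge\varepsilon\min_xp(x)$. Take a known threshold and $\varepsilon=(\log k)^{-2}$. Proposition 2 gives $c^*=k^{-1/2+o(1)}$ for this structure, while Theorem 3 gives $k^{-1+o(1)}$ under copying.

**What remains open.** Our upper and lower bounds need not match for structures that are neither regular nor covered by Theorem 2. We do not treat infinite signal sets. We also do not select among equilibria: no participation remains an equilibrium whenever $\Pr(\bar n=0)=0$.

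## Appendix: Proofs

Write $p_*=\min p$, $\mu_*=\min\mu$ and $W(t)=\mathbb E\psi(\langle t,h\rangle)$. The constant $K$ may change from line to line. We write $\varphi$ for the standard normal density in any dimension, and $\Phi$ for the normal distribution function.

### A.1 Facts about log-concavity

Log-concavity is preserved by products, marginals, convolutions and restriction to convex sets. Distribution and survival functions of log-concave densities are log-concave. Let $Z$ have a log-concave density $f$, mean $a$ and standard deviation $v$. Then (Lovász and Vempala, 2007, Section 5):

- **(L1)** $f\le1/v$.
- **(L2)** $\Pr(Z\le a)\ge1/e$ and $\Pr(Z\ge a)\ge1/e$.
- **(L3)** $\Pr(|Z-a|\ge uv)\le e^{1-u}$. Hence $\mathbb Ee^{|Z-a|/(2v)}\le4$.

We need three further facts.

**(L4)** $f(z)\le11/|z-a|$.

If $|z-a|\le11v$, use (L1). Otherwise, Chebyshev's inequality gives a point $z'$ within $2v$ of $a$ with $f(z')\ge3/(16v)$. We have $f\ge\min\{f(z),f(z')\}$ on a segment of length at least $|z-a|/2$. This minimum is therefore at most $2/|z-a|$, which is less than $f(z')$. So the minimum is $f(z)$.

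**(L5)** If log-concave densities converge in distribution to a continuous density, they converge uniformly (Cule and Samworth, 2010, Proposition 2).

**(L6)** If log-concave functions $J_n$ on $\mathbb R^j$ converge pointwise to a positive integrable function $J$, then eventually $J_n(y)\le Ke^{-|y|/K}$. So their integrals and first moments converge.

Indeed, the concave functions $\log J_n$ converge uniformly on compact sets, and $J$ vanishes at infinity. Hence eventually $\log J_n\le\log J_n(0)-1$ on some fixed sphere. Concavity along rays gives the bound.

### A.2 Proofs of Proposition 1 and Lemma 1

A citizen with signal $x$ assigns weight $\mu_0h(x)P(dh)/m(x)$ to state 1 and $h$. Given $h$, she regards the number of other participants as Poisson with mean $\langle t,h\rangle$. This gives $\Delta_x$. Differentiating yields $\partial\Psi/\partial t(x)=m(x)\Delta_x(t)$, which proves Proposition 1.

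For Lemma 1, let $t$ maximize $\Psi$ on the compact set $\{C\ge b\}$. On $\{C=b\}$ we have $\Psi\le\mu_0\pi-b<\Psi(t')$. So $C(t)>b$, and $t$ is a nonzero local maximizer on $[0,N]^X$. Rearranging $\Psi(t)\ge\Psi(t')$ gives the bound on $\Pi(t)$. ∎

### A.3 Proof of Proposition 2

In a protest equilibrium some $\Delta_x$ is nonnegative. Since $h(x)\le1$ and $m(x)\ge\mu_0p_*$,
$$cp_*\le W(t).\tag{1}$$
By (L1), $W\le1/w$. This proves the upper bound.

**(a)** Apply Lemma 1 with $b=\pi=0$ and $t'\equiv k$. By (L2), $\Pi(t')\ge1/e$. If $c<\mu_0/(2ek)$, we obtain $\Pi\ge1/(2e)>1/6$.

**(b)** Let $v=w+2ks/p_*$. If $2v\ge\eta k$, part (a) suffices, so assume $2v<\eta k$.

For every $t$, $\operatorname{sd}\langle t,h\rangle\le s\operatorname{osc}t$, because $t-\min t$ is $\operatorname{osc}t$ times an average of indicators. So $\langle t,p\rangle\le2k$ implies that $T-\langle t,h\rangle$ has standard deviation at most $v$.

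Let $t_-$ minimize $C$ subject to $\langle t,p\rangle\ge k-2v$, and put $b=C(t_-)$. Any $t$ with $C(t)=b$ has $\langle t,p\rangle\le k-2v$, since otherwise it could be scaled down. By Chebyshev's inequality, $\Pi(t)\le1/4$.

Raise coordinates of $t_-$ to obtain $t'$ with $\langle t',p\rangle=k+2v$. Then $\Pi(t')\ge3/4$. Since $m\le\mu_0p/\mu_*$, we have $C(t')-b\le4cv\mu_0/\mu_*$. If $c<\mu_*/(16v)$, Lemma 1 gives an equilibrium with $\Pi\ge1/2$.

**(c)** If $\langle t,m\rangle\le k$, the protest fails whenever $T>k$ and $\langle t,h-m\rangle\le0$. By independence and (L2),
$$\langle t,m\rangle\le k\quad\Longrightarrow\quad1-\Pi(t)\ge\delta/e.\tag{2}$$
Let $M=2+\log(2/\delta)$. If $Mw>\eta k$, then $\delta/(Mw)<1/(\eta k)$ and part (a) suffices.

Otherwise $t'\equiv k+Mw$ is feasible. By (L3), it fails with probability at most $\delta/(2e)$. Lemma 1 applies with $b=ck$ and $\pi=1-\delta/e$, provided $cMw<\mu_0\delta/(2e)$. ∎

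### A.4 Proof of Theorem 1

**Part 3.** The variable $T-\langle t,h\rangle$ is log-concave, with mean $k-\langle t,p\rangle$ and density $W(t)$ at zero. Its standard deviation is at least $w$ and at least $(s/L)\operatorname{osc}t$. By (1), (L1) and (L4),
$$cp_*\le\min\Big\{\frac1w,\ \frac{L}{s\operatorname{osc}t},\ \frac{11}{|\langle t,p\rangle-k|}\Big\}.\tag{3}$$

**Part 2.** Call $t$ *interior* if $0<t(x)<N$ for all $x$. In an interior equilibrium every $\Delta_x$ is zero. Hence
$$\mu_0W(t)=c,\qquad\mathbb E[\psi(\langle t,h\rangle)(h-m)]=0.\tag{4}$$
By (L1), $g(h)=w\psi(\langle t,h\rangle)$ is admissible in the definition of $\omega$. So $c\le\mu_0\omega/w$.

In any other protest equilibrium, some $t(x)$ is $0$ or $N$. If $s>0$, (3) gives
$$\eta k\le|t(x)-k|\le|\langle t,p\rangle-k|+\operatorname{osc}t\le\frac{11+L/s}{cp_*}.$$
So $c\le K/(ks)$. Together with $c\le1/(p_*w)$, this gives $c\le K/(w+ks)$. If $s=0$, the bound $c\le1/(p_*w)$ is already enough.

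**Part 1.** Proposition 2(b) covers the first term of $\bar c$. It remains to treat $c<\omega/(Kw)$ with $\omega>0$. In that case $P$ is not the point mass, because $p\ne m$.

*Step 1: $\omega\le e\delta$.* Take an admissible $g$ with $\mathbb Eg>0$ and a nonconstant $\xi$. Let $U=\langle\xi,h-m\rangle$, and choose $u$ with $\Pr(U\le u)=\mathbb Eg$. Among functions with values in $[0,1]$ and this mean, the indicator of $\{U\le u\}$ minimizes the expected product with $U$. So $\mathbb E[U\mid U\le u]\le0$. This conditional law is log-concave, and (L2) gives $\Pr(U\le0)\ge\mathbb Eg/e$.

*Step 2: existence for $c<\delta/(Kw)$.* If $\delta\ge1/2$, use Proposition 2(c). Otherwise choose $\xi$ with $\operatorname{osc}\xi=1$ such that the distribution function $H$ of $U=\langle\xi,h-m\rangle$ satisfies $\delta\le H(0)\le2\delta<1$.

Let $\ell>0$ be the right derivative of $\log H$ at zero. Log-concavity, (L1) and regularity give
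$$H(u)\le2\delta e^{\ell u}\ \text{ for all }u,\qquad\ell\delta\le L/s .$$

Suppose first that $(8+2\ell)w>\eta k$. Then $\delta/w\le10L/(\eta ks)$. Since also $\delta/w\le1/w$, Proposition 2(b) suffices.

Otherwise the strategy
$$t'(x)=k+8w+2\ell w\,(\xi(x)-\langle\xi,m\rangle)$$
is feasible, and $\langle t',m\rangle=k+8w$. By (L3),
$$1-\Pi(t')=\mathbb E\,H\Big(\frac{T-k-8w}{2\ell w}\Big)\le8\delta e^{-4}<\frac{\delta}{2e}.$$
By (2), Lemma 1 applies with $b=ck$ and $\pi=1-\delta/e$ whenever $c<\mu_0\delta/(16ew)$. ∎

### A.5 Proof of Theorem 2

Since $P$ has a bounded density, for nonconstant $t$ the density of $\langle t,h\rangle$ is at most $K/\operatorname{osc}t$. As $\psi$ integrates to one,
$$W(t)\le K/\operatorname{osc}t.\tag{5}$$
In a protest equilibrium, (1) then gives $\operatorname{osc}t\le K/c$. Also by (1), some $h$ has $\psi(\langle t,h\rangle)\ge cp_*$. For this $h$, (L4) gives $|\langle t,h\rangle-k|\le11/(cp_*)$. Part 3 follows.

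If $m\notin S$, then (4) rules out interior equilibria. So some $t(x)$ is $0$ or $N$, and part 3 gives $\eta k\le K/c$. Proposition 2(a) supplies the lower bound in part 1.

For part 2, by Proposition 2 it suffices to show $\delta>0$. If $\delta=0$, there are unit vectors $\xi_n$ with $\langle\xi_n,m\rangle=0$ and $\Pr(\langle\xi_n,h\rangle\le0)\to0$. By Fatou's lemma, any limit point $\xi$ has $\Pr(\langle\xi,h\rangle<0)=0$. Then $m$ is not in the relative interior of $S$. ∎

### A.6 Proof of Theorem 3

All limits are along the sequence of games, and we pass to subsequences freely. Let $\tau_k=(T-k)/\sqrt k$, with density $g_k$. By (L5), $g_k\to\varphi$ uniformly. Define
$$v(t)^2=k+\varepsilon\operatorname{Var}_pt,\qquad v^*=v(N\sigma^*)=o(k).$$

**Step 1: a normal approximation.** The vector $(h-p)/\sqrt\varepsilon$ converges in distribution to a centered Gaussian vector with covariance $\operatorname{diag}(p)-pp^\top$. The same is true conditional on a citizen's signal $x$, when $h$ is Dirichlet with parameter $\alpha p+\mathbf 1_x$.

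The variable $(\langle t,h-p\rangle-(T-k))/v(t)$ is a linear function of this vector and $\tau_k$. Its coefficients can be taken in a fixed compact set, and its limiting variance is one. It is also log-concave. So (L5) gives, uniformly in $t$,
$$\Pi(t)=\Phi(z_t)+o(1),\qquad\Delta_x(t)+c=\mu(x)\frac{\varphi(z_t)+o(1)}{v(t)},\tag{6}$$
where $z_t=(\langle t,p\rangle-k)/v(t)$.

**Step 2: existence if $\limsup c/c_V<1$.** Let $b=C(N\sigma^*)$. Any $t$ with $C(t)=b$ has $\langle t,p\rangle\le k$. So $\Pi(t)\le\frac12+o(1)$, uniformly.

Fix $z>0$, and obtain $t'$ from $N\sigma^*$ by adding $zv^*/p(x^*)$ at $x^*$. This is eventually feasible, and $v(t')/v^*\to1$. Thus
$$\Pi(t')\to\Phi(z),\qquad(C(t')-b)/\mu_0=(c/c_V)\,z\varphi(0).$$
Since $(\Phi(z)-\frac12)/z\to\varphi(0)$ as $z\downarrow0$, Lemma 1 applies for small $z$.

**Step 3: non-interior protest equilibria with $c\ge c_V$ have $c/c_V\to1$.** By (3), $\langle t,p\rangle=k+o(k)$. Some coordinate of $t$ is $0$ or $N$, so $\operatorname{osc}t\ge k/K$ and $v(t)\ge v^*/K$.

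Some $\Delta_x$ is nonnegative, so (6) keeps $\varphi(z_t)$ away from zero. By (6) again, the gains $\Delta_x$ are eventually strictly ordered as the posteriors $\mu(x)$. Hence $t$ enlists citizens in decreasing order of $\mu$, and $t/N\to\sigma^*$. Finally, $\Delta_{x^*}\ge0$ gives
$$c\le\mu(x^*)(\varphi(0)+o(1))/v^*=(1+o(1))c_V .$$

**Step 4: the law of $h$ near $m$.** Put $R(x)=\sqrt{p(x)}\,(h(x)-m(x))/m(x)$, so that $R$ is orthogonal to $m/\sqrt p$. Define
$$u=\alpha\langle\sqrt p,R\rangle=\alpha\langle p/m-1,h\rangle .$$
Let $y\in\mathbb R^{d-2}$ be $\sqrt\alpha$ times the component of $R$ orthogonal to both $\sqrt p$ and $m/\sqrt p$. Then $(u,y)$ are affine coordinates on the simplex with origin $m$. When $d=2$, $y$ is absent. Let $f_\alpha$ be the density of $(u,y)$, which is log-concave.

For fixed $(u,y)$, Taylor expansion gives
$$\log\frac{f_\alpha(u,y)}{f_\alpha(0,0)}=\sum_x(\alpha p(x)-1)\log\Big(1+\frac{R(x)}{\sqrt{p(x)}}\Big)\to u-\frac{|y|^2}2 .$$
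By Stirling's formula, the Dirichlet density at $m$, with respect to $d-1$ of the coordinates of $h$, is asymptotic to
$$(\alpha/2\pi)^{(d-1)/2}e^{-\alpha D}\prod_x\frac{\sqrt{p(x)}}{m(x)} .$$
The vectors $\sqrt p$ and $m/\sqrt p$ have Gram determinant $\chi^2$. So the change to $(u,y)$ multiplies the density by $\chi^{-1}\alpha^{-d/2}\prod_xm(x)/\sqrt{p(x)}$. Therefore
$$\frac{f_\alpha(u,y)}{\rho}\to e^u\varphi(y),\qquad\rho:=\frac{e^{-\alpha D}}{\sqrt{2\pi\alpha\chi^2}},\qquad c_C=\frac{\mu_0\rho}{\sqrt{ek}}.\tag{7}$$
Each strategy determines coefficients $(z,\beta,\zeta)$ through
$$\frac{\langle t,h\rangle-k}{\sqrt k}=z+\beta u+\langle\zeta,y\rangle,\qquad z=\frac{\langle t,m\rangle-k}{\sqrt k}.$$

**Step 5: existence if $\alpha=O(\log k)$ and $\limsup c/c_C<1$.** We first show that, uniformly over strategies with $z=1$,
$$1-\Pi(t)\ge(e^{-1/2}-o(1))\rho.\tag{8}$$
Take any sequence of such strategies. We have
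$$\frac{1-\Pi(t)}{\rho}=\int\frac{f_\alpha}{\rho}\,\Pr(\tau_k>1+\beta u+\langle\zeta,y\rangle)\,du\,dy .$$

Suppose $(\beta,\zeta)$ converges, and use the same letters for the limit. By (7) and Fatou's lemma, the lower limit is infinite if $\beta\le0$. If $\beta>0$, it is at least
$$\exp\Big(\frac{1+|\zeta|^2}{2\beta^2}-\frac1\beta\Big)\ge e^{-1/2}.$$

Suppose instead that $(\beta,\zeta)$ diverges in a direction $(\beta',\zeta')$. The lower limit is then at least the integral of $e^u\varphi(y)$ over $\{\beta'u+\langle\zeta',y\rangle<0\}$. This is infinite if $\beta'\le0$, and equals $\exp(|\zeta'|^2/(2\beta'^2))\ge1$ otherwise. This proves (8).

Now fix $z>1$ and let
$$t'(x)=k+\sqrt k\Big(z+\frac{\alpha}{z}\Big(\frac{p(x)}{m(x)}-1\Big)\Big).$$
This strategy is eventually feasible, because $\alpha=O(\log k)$. Its coefficients are $(z,1/z,0)$. By (7) and (L6),
$$\frac{1-\Pi(t')}{\rho}\to\int e^u\,(1-\Phi(z+u/z))\,du=e^{-z^2/2}.$$
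Take $b=c(k+\sqrt k)$. By (8), Lemma 1 eventually applies if
$$\limsup\frac{c\sqrt k}{\mu_0\rho}<\frac{e^{-1/2}-e^{-z^2/2}}{z-1}.$$
The left side is $e^{-1/2}\limsup c/c_C$, and the right side tends to $e^{-1/2}$ as $z\downarrow1$. So some $z>1$ works. The resulting equilibrium has $\Pi\ge1-O(\rho)$.

**Step 6: interior equilibria with $c\ge c_C$ have $c/c_C\to1$.** Consider the log-concave functions
$$J_k(u,y)=\frac{f_\alpha(u,y)}{\rho}\,g_k(z+\beta u+\langle\zeta,y\rangle).$$
By (4) and (7), $J_k$ has barycenter zero and integral $I_k=e^{-1/2}c/c_C\ge e^{-1/2}$. By (L2), at least $I_k/e$ of its mass lies in $\{u\le0\}$.

Apply (L6) to $(f_\alpha/\rho)\min\{1,e^{-2u}\}$. It shows that $f_\alpha/\rho\le Ke^{-|(u,y)|/K}$ on $\{u\le0\}$. Since $g_k\le1$, it follows that $I_k$ is bounded. It also follows that, for some fixed ball $B$,
$$\int_Bg_k(z+\beta u+\langle\zeta,y\rangle)\,du\,dy\ge1/K .$$
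Because $g_k$ is a density, this integral is at most $K/|(\beta,\zeta)|$. So $(\beta,\zeta)$ is bounded, and then (L4) bounds $z$.

Pass to a limit of the coefficients. Then $J_k$ converges pointwise to
$$J(u,y)=e^u\varphi(y)\,\varphi(z+\beta u+\langle\zeta,y\rangle),$$
which is integrable by Fatou's lemma. By (L6), $J$ has barycenter zero and integral $\lim I_k$.

Now $J$ is a multiple of a Gaussian density, so its barycenter is its mode. Setting the gradient of $\log J$ to zero at the origin gives $z\beta=1$ and $\zeta=0$. Therefore
$$\lim I_k=\int e^u\varphi(z+u/z)\,du=|z|e^{-z^2/2}\le e^{-1/2},$$
and $c/c_C\to1$.

**Conclusion.** Steps 3 and 6 give $\limsup c^*/\max\{c_V,c_C\}\le1$. Step 2 gives existence when $c_V\ge c_C$. When $c_C\ge c_V$, we have $e^{\alpha D}\le K\sqrt k$, so $\alpha=O(\log k)$ and Step 5 gives existence. ∎

### A.7 Proof of Corollary 1

Up to constant factors, $c/c_V$ equals $k^{1/2-\gamma}+k^{1-\gamma}/\sqrt\alpha$, and $c/c_C$ equals $k^{1/2-\gamma}\sqrt\alpha\,e^{\alpha D}$. In case 2 both ratios diverge, and Theorem 3 applies.

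In case 1, $c/c_V\to0$. Step 2 then works for every fixed $z$, and gives $\Pi\ge\Phi(z)-o(1)$. Let $z$ grow slowly. Since $\Psi(t)\ge\Psi(t')$, we have $\langle t,m\rangle\le\langle t',m\rangle+\mu_0/c=N\langle\sigma^*,m\rangle+o(N)$. By (3), $\langle t,p\rangle/N\to\kappa$. Uniqueness of $\sigma^*$ gives $t/N\to\sigma^*$.

In case 3, $c/c_C\to0$, and Step 5 gives $\Pi\to1$. Since $s$ has order $\alpha^{-1/2}$, we have $cks\to\infty$. Part 3 of Theorem 1 gives $t(x)/N\to\kappa$. ∎

### A.8 Proof of Proposition 3

Equilibria are the solutions of
$$t(x)=N\mu_0\,\mathbb E[h(x)\psi(\langle t,h\rangle)]/m(x).\tag{9}$$
These are the first-order conditions for $\mu_0\Pi-C$, with $C(t)=\sum_xm(x)t(x)^2/(2N)$. So Lemma 1 holds with this $C$.

**Existence.** If $N\ge Kk^2$, take $b=0$ and $t'\equiv k$, as in Proposition 2(a).

Suppose $m$ is in the relative interior of $S$, so that $\delta>0$. Take $b=k^2/(2N)$. By Jensen's inequality, $C(t)=b$ implies $\langle t,m\rangle\le k$, so (2) applies. Take $t'\equiv k+M\sqrt k$, with $M$ as in Proposition 2(c). Then $C(t')-b=O(k^{3/2}/N)$, and Lemma 1 applies once $N\ge Kk^{3/2}$.

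Under independence, let $t_-$ minimize $C$ subject to $\langle t,p\rangle\ge k-2\sqrt k$. Put $b=C(t_-)\le k^2/(2N)$ and $t'=t_-(k+2\sqrt k)/(k-2\sqrt k)$. As in Proposition 2(b), we may take $\pi=1/4$, and $\Pi(t')\ge3/4$. Again $C(t')-b=O(k^{3/2}/N)$, and Lemma 1 applies.

**Nonexistence.** Let $N\le k^2$, and let $t\ne0$ solve (9). Put $a=\max t$, so that $a\le NW/p_*$.

Suppose $a\le k/2$. Since $\psi$ increases on $[0,k-1]$,
$$W\le\psi(a)\le a\Pr(\mathrm{Poisson}(k/2)\ge k-2)\le ae^{-k/K}.$$
Then $p_*\le k^2e^{-k/K}$, which is false for large $k$. Hence $W\ge p_*k/(2N)$. Together with $W\le k^{-1/2}$, this gives $N\ge k^{3/2}/K$.

Now let $P$ have a bounded density, with $m\notin S$. The distribution $q=\mathbb E[h\psi(\langle t,h\rangle)]/W$ lies in the compact set $S$, so $\operatorname{osc}(q/m)\ge1/K$. By (9), $\operatorname{osc}t\ge NW/K$. Then (5) gives $W^2\le K/N$, and so $N\ge k^2/K$. ∎

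### A.9 Proof of Proposition 4

**Part 1.** Suppose equilibria $(\sigma_g)_{g\le G}$ with some participation exist for arbitrarily large $G$. Along a subsequence, $t^G=(N/G)\sum_g\sigma_g$ converges to some $t$.

Condition on $h$ and on one group's signal. The Poisson mean of turnout then has expectation within $N/G$ of $\langle t^G,h\rangle$, and variance at most $N^2/G$. So the gain from participating after $x$ converges to $\Delta_x(t)$, uniformly across groups.

If $t(x)>0$, eventually some group participates after $x$ with positive probability, so $\Delta_x(t)\ge0$. Likewise, $t(x)<N$ implies $\Delta_x(t)\le0$. Thus $t$ is an equilibrium of the game of Section 2, and so $t=0$. But $\psi(0)=0$, so all gains converge to $-c$. This contradicts participation for large $G$.

**Part 2.** By exchangeability, symmetric play in the $G$-group game is the game of Section 2, with $h$ replaced by the empirical distribution of the group signals. Its success probability converges to $\Pi$ uniformly on $[0,N]^X$, and $C$ is unchanged. The hypotheses of Lemma 1 therefore hold for all large $G$, with $\pi$ raised slightly. ∎
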